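# Dismissing False Experts Almost Surely

Claude

*Autonomous unpublished manuscript*

### Abstract

A test of probabilistic theories should pass an expert who knows the data generating process and fail one who only randomizes over theories. Nonmanipulable tests exist, but their guarantee is topological: each randomization fails outside a first category set of data sequences. No probability measure can take the place of category in this statement.

We show that the obstacle is additivity. We define an explicit test, which selects weights from the announced theory and requires the weighted frequencies of the outcomes to converge. It passes every true theory with probability one. We then construct a subadditive belief over data sequences that is continuous, stationary and symmetric in the outcomes. Under this belief, *every* strategy of a false expert fails the test *almost surely*. Under the same belief, claims about any Borel variable can be tested in this way if and only if the variable has no atoms.

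The belief dominates no probability measure, and this is unavoidable. Any continuous belief that supports such a test is a counterexample to Maharam's problem, and our construction adapts Talagrand's solution of that problem. The global category test would not do: under every continuous belief, a single theory passes it almost surely.

## 1. Introduction

Many decisions rest on the word of someone who claims to know the odds of future events. Such claims are worth little unless data can separate those who know from those who pretend. It is not enough for the exposure of a pretender to be logically possible. Whoever pays for a test wants some assurance that exposure will occur.

Suppose that an outcome, 0 or 1, is observed at each date. At the outset, Bob announces a theory, which is a probability measure on infinite sequences of outcomes. Alice compares it with the data, using a test that Bob knows. She wants the test to pass Bob if his theory is true. If Bob knows nothing, he may draw his theory at random from a distribution $\zeta$. The test is manipulable if some $\zeta$ passes with high probability on every sequence.

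Foster and Vohra (1998) showed that the calibration test is manipulable. Sandroni (2003), Olszewski and Sandroni (2008) and Shmaya (2008) extended this to broad classes of tests, including all Borel tests that pass the truth and use only the forecasts made along the realized sequence. Dekel and Feinberg (2006) obtained a nonmanipulable test from the continuum hypothesis. Olszewski and Sandroni (2006, 2009) obtained one without it. Their global category test fails each $\zeta$ outside a first category set of sequences.

Olszewski and Sandroni regard this as evidence that dismissal is plausible, but they do not claim that it is likely (2009, Section 3.2). There are two difficulties. First, if Alice has a prior, Bob can announce that prior and pass almost surely. Second, category lacks the continuity that connects probability with finite observation. The sequences on which a theory survives until date $n$ can form a set that is not of first category for any $n$, although those on which it survives forever do form one.

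The literature has responded by exempting some true theories from protection, as in Stewart (2011) and Pomatto (2021). We keep every theory admissible and ask whether some continuous measure of plausibility makes the dismissal of every false expert certain. Following Schmeidler (1989), we allow beliefs to be non-additive. A belief will be a normalized, monotone and subadditive set function. It is continuous if it tends to zero along events that decrease to the empty set. A test is *decisive* for a belief if it passes every true theory with probability one, and fails every $\zeta$ outside a set of belief zero.

There are reasons to expect a negative answer. We show that under every continuous belief one theory passes the global category test almost surely. Moreover, a continuous belief with a decisive test cannot have the null sets of a probability measure. Whether continuous beliefs of that kind exist at all is the problem of Maharam (1947), which stayed open until Talagrand (2008).

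Nevertheless, the answer is positive. Our *convergence test* extracts from Bob's theory a sequence of weighted averages of ever later outcomes, and asks only that these averages converge. We construct a continuous belief for which this test is decisive. The belief is stationary, and it treats 0 and 1 symmetrically after every history. Under it, the averages of any false expert almost surely oscillate between 0 and 1 forever.

Continuity turns this into a statement about finite data. For each strategy of Bob there is a date by which Alice is nearly certain to have dismissed him. The result also has a consequence that mentions no beliefs. The global category test is defeated by upper bounds on certain waiting times, however large the bounds are. No countable list of statistics has this property for the convergence test.

Finally, Bob may claim to know the distribution of just one variable, and a belief can be non-additive overall while being Bayesian about that variable. For our belief this never creates a loophole beyond the obvious one. A decisive test of claims about a variable exists exactly when none of its values has positive belief.

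The ingredients have the following sources. That a true theory can supply convergent averages is the convex form of the lemma of Komlós (1967); see Delbaen and Schachermayer (1994). That fixed averages diverge on a topologically large set is the category form of a theorem of Steinhaus; see Connor (1985). The construction of the belief, and the proofs that it is nonzero and continuous, adapt Talagrand (2008), who builds on Roberts (1993) and Farah (2004). The new steps are the use of Komlós's lemma as a test, the proof that every weighted law of large numbers fails almost surely under the belief, and the extension to arbitrary variables.

Section 2 defines tests and beliefs and presents the obstacles. Section 3 introduces the convergence test. Section 4 contains the main result. Section 5 treats other variables, and Section 6 concludes. Proofs are in Section 7.

## 2. Tests and Beliefs

Let $\Omega=\{0,1\}^{\mathbb N}$ be the set of paths. The outcome of a path $s$ at date $t\ge1$ is $s_t$, and $s|t$ is the history of its first $t$ outcomes. The cylinder of a history $x$ is $[x]$. A *finite event* is a finite union of cylinders.

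Let $Z$ be a standard Borel space. Until Section 5, the case of interest is $Z=\Omega$. A *theory* is an element of $\Delta(Z)$, the set of countably additive probability measures on $Z$. A *random generator of theories* is an element $\zeta\in\Delta(\Delta(Z))$. All events are Borel sets.

**Definition 1.** A *test* is a Borel function $T:Z\times\Delta(Z)\to\{0,1\}$, where 1 means pass. It *passes the truth with probability* $1-\varepsilon$ if $P\{z:T(z,P)=1\}\ge1-\varepsilon$ for every theory $P$. The *revelation set* of $\zeta$ is
$$R_\zeta=\big\{z:\ \zeta\{P:T(z,P)=0\}=1\big\}.$$

**Definition 2.** A *submeasure* on an algebra of sets is a finite, monotone function $\nu$ with $\nu(\emptyset)=0$ and $\nu(A\cup B)\le\nu(A)+\nu(B)$. A *belief* is a submeasure on the events of $Z$ with $\nu(Z)=1$. It is *continuous* if $\nu(B_n)\to0$ whenever $B_n\downarrow\emptyset$. It is *coherent* if $\nu\ge\mu$ for some finitely additive probability $\mu$.

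A continuous submeasure is countably subadditive, and it is continuous along all monotone sequences of events. A property holds *$\nu$-almost surely* if it holds outside an event of belief zero.

**Definition 3.** A test is *decisive for* $\nu$ if it passes the truth with probability one and $\nu(Z\setminus R_\zeta)=0$ for every random generator $\zeta$.

Bob may know both the test and the belief when he chooses $\zeta$. The protection of a true expert does not depend on the belief.

### 2.1. Two obstacles

**Proposition 1.** *Let $\nu$ be a continuous belief. If some probability measure vanishes on all $\nu$-null events, then no test is decisive for $\nu$. This is the case whenever $\nu$ is coherent.*

Proposition 1 excludes priors and continuous upper envelopes of priors. It also shows that a continuous belief with a decisive test must answer Maharam's problem in the negative.

The second obstacle concerns the global category test. Fix a dense sequence of paths $s^1,s^2,\dots$ and put $U(i,t)=[s^i|t]\setminus\{s^i\}$. Let $t(i,k,P)$ be the least $t$ with $P(U(i,t))\le2^{-k-i}$. The test rejects $P$ on the paths, other than the $s^i$, that lie in
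$$\bigcap_k\bigcup_i U(i,t(i,k,P)).$$
Let $\tau_i(s)$ be the first date at which $s$ departs from $s^i$, with $\tau_i(s^i)=0$.

**Proposition 2.** *(a) For any bounds $b_1,b_2,\ldots\in\mathbb N$, some theory passes the global category test on every path that satisfies $\tau_i\le b_i$ for all $i$.*

*(b) For any continuous belief $\nu$ on $\Omega$, some theory passes the global category test $\nu$-almost surely.*

### 2.2. Intuition of Propositions 1 and 2

Against a Bayesian, Bob repeats her prior. Against the global category test, Bob needs to name numbers larger than the waiting times that Nature will choose. Category favors Nature in this contest. A continuous belief favors Bob, because it regards sufficiently long waits as implausible.

## 3. The Convergence Test

Fix events $E_1,E_2,\ldots\subseteq Z$. In the *basic* case, $Z=\Omega$ and $E_n=\{s:s_n=1\}$. A *weighting* is a probability vector $c=(c_n)_{n\ge1}$, and its weighted frequency is
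$$F_c=\sum_n c_n\mathbf 1_{E_n}.$$
Let $W_j$ be the set of finitely supported rational weightings that vanish at all $n<j$. Fix an enumeration of $W_1$. For a theory $P$, put
$$d_j(P)=\inf_{c\in W_j}\int F_c^2\,dP,\qquad d(P)=\lim_j d_j(P).$$
The limit exists because $d_j(P)$ is nondecreasing and at most one.

For $k\ge1$, let $j(k,P)$ be the least $j\ge k$ with $d_j(P)>d(P)-16^{-k}$. Let $c^k(P)$ be the first $c\in W_{j(k,P)}$ with $\int F_c^2\,dP<d(P)+16^{-k}$. These choices are Borel in $P$, and they depend only on the numbers $P(E_n\cap E_m)$. Write $F_k^P$ for $F_{c^k(P)}$.

**Definition 4.** The *convergence test* passes $P$ at $z$ if and only if $F_k^P(z)$ converges as $k\to\infty$. The test $T_K$ rejects $P$ at $z$ if and only if
$$|F_{k+1}^P(z)-F_k^P(z)|>2^{-k}\quad\text{for some }k\ge K.\tag{3.1}$$

Every rejection by the convergence test is also a rejection by $T_K$. In the basic case, $T_K$ rejects in finite time. We say that it has rejected $P$ *by date $n$* if (3.1) holds for some $k\ge K$ whose two weightings are supported in $\{1,\dots,n\}$.

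**Proposition 3.** *The convergence test passes the truth with probability one, and $T_K$ passes the truth with probability $1-11\cdot4^{-K}$. In the basic case, every revelation set of either test is the complement of a first category set.*

### 3.1. Intuition of Proposition 3

Two averages that both nearly minimize a second moment must be close to each other. So a true theory can always say how to average the data. If Bob randomizes, his expected weights form one fixed averaging scheme. Long runs of ones and of zeros make any fixed scheme oscillate.

This argument delivers only category. Long runs are implausible under a continuous belief, so the main result needs another way to move an average.

## 4. A Decisive Test

A *relabeling* is a bijection $\gamma$ of $\Omega$ such that, for every $t$, $s|t=s'|t$ if and only if $\gamma(s)|t=\gamma(s')|t$. It exchanges the names of the two outcomes after an arbitrary set of histories. A belief is *symmetric* if it is invariant under all relabelings. It is *stationary* if $\nu(\sigma^{-1}B)=\nu(B)$ for all $B$, where $\sigma$ deletes the first outcome. The only symmetric probability measure is the fair coin.

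**Proposition 4.** *There is a continuous, symmetric and stationary belief $\nu$ on $\Omega$ for which the basic convergence test is decisive. More precisely, for every random generator $\zeta$ and $\nu$-almost every path $s$,*
$$\limsup_kF_k^P(s)=1\quad\text{and}\quad\liminf_kF_k^P(s)=0\qquad\text{for $\zeta$-almost every }P.\tag{4.1}$$

By symmetry and continuity, $\nu$ is positive on every cylinder and zero on every single path. By Proposition 1, it is not coherent.

This settles how three properties of a belief interact: continuity, coherence, and the existence of a decisive test. *Any two are compatible, and all three are not.* A prior has the first two. The belief of Proposition 4 has the first and the third. The belief that equals zero on first category sets and one on all other events has the last two. It is coherent because the complements of first category sets extend to an ultrafilter.

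The conclusion (4.1) uses only that $c^k(P)$ is Borel in $P$ and vanishes before date $k$. It would still hold if Bob chose the weights himself.

**Corollary 1.** *Consider $T_K$ in the basic case. For every $\zeta$ and $\eta>0$ there is a date $n$ such that*
$$\nu\big\{s:\ \zeta\{P:\ P\text{ is not rejected by date }n\text{ on }s\}>\eta\big\}<\eta.$$

The date must depend on $\zeta$, because Bob can postpone rejection past any given date (Olszewski and Sandroni (2006), Proposition 7).

**Corollary 2.** *For any Borel functions $\psi_1,\psi_2,\ldots:\Omega\to\{0,1,\dots\}$, there are bounds $b_1,b_2,\dots$ such that every revelation set of the basic convergence test contains a path with $\psi_i\le b_i$ for all $i$.*

Compare Proposition 2(a). Whichever statistics are listed, there are bounds on all of them that Bob could be told without becoming able to manipulate the test.

**Corollary 3.** *For every prior $\mu$ and date $m$, the basic convergence test is decisive for a continuous belief that agrees with $\mu$ on all events determined by date $m$.*

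Proposition 4 also bears on screening. Olszewski and Sandroni (2009) pay Bob for a theory and impose a larger penalty if it is rejected. Their contract deters a false expert who evaluates it by the worst path, and they note that a less pessimistic expert may accept it. Under $\nu$ the penalty is almost sure. Hence the contract deters every false expert whose preferences ignore $\nu$-null events, however optimistic he is otherwise.

### 4.1. Intuition of Proposition 4

Following Roberts, Farah and Talagrand, we declare an event small if Nature has many separate opportunities to escape from it. An opportunity is an interval of dates in which, after any history, a large set of continuations avoids the event. The belief of an event is essentially the least cost of covering it by such small events. The cost is chosen to rise very little when most of the opportunities are discarded.

Now fix a weighting, and let Nature try to make the weighted frequency close to one while avoiding a cheap cover. Divide the dates into groups, each of which is a single date or carries little weight. Each member of the cover can be avoided within one group. The cover has only a few members of the coarsest kind, so Nature can afford to sacrifice the light groups that contain them. In the other groups she repeats the procedure at a finer scale. She ends up choosing 1 on almost all of the weight.

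Thus a weighted frequency near one is a *large* event, with a bound that does not depend on the weights. Each new weighting therefore gives Nature another opportunity to escape from the event that the frequencies stay low. That event is null. The same holds with 0 and 1 exchanged.

## 5. Experts on Other Variables

Suppose that Bob claims to know only the distribution of $g(s)$, where $g:\Omega\to Z$ is Borel. His theories belong to $\Delta(Z)$, and Alice's belief about the variable is $\nu_g(E)=\nu(g^{-1}E)$.

**Proposition 5.** *The belief $\nu$ of Proposition 4 can be chosen so that, for every standard Borel space $Z$ and every Borel $g:\Omega\to Z$, the following are equivalent:*

*(i) $\nu_g(\{z\})=0$ for every $z\in Z$;*

*(ii) some test is decisive for $\nu_g$;*

*(iii) for some events $E_1,E_2,\ldots\subseteq Z$, the convergence test is decisive for $\nu_g$.*

For example, let $g$ read a path as the binary expansion of a number in $[0,1]$. Then $\nu_g$ is a continuous belief about the bias of a coin. Apply the test in (iii) to the upper limiting frequency of the data, and to the distribution that Bob's theory assigns to it. Every true theory passes with probability one. Every $\zeta$ fails with probability one under independent tosses, for $\nu_g$-almost every bias.

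### 5.1. Intuition of Proposition 5

The argument for Proposition 4 needs a sequence of questions such that both answers to each remain plausible, whatever has been observed earlier. Only finitely many histories precede a given date. The Borsuk–Ulam theorem provides one question about $g$ that splits Alice's belief evenly after all of them.

## 6. Conclusion

A tester can protect every true theory and still be almost sure of dismissing every false expert, under a continuous belief. One explicit test achieves this, and it asks only that certain frequencies converge.

The price is coherence, and Proposition 1 shows that it must be paid. The belief was constructed for this purpose, and we do not claim that it describes any actual tester. We also leave open whether a decisive test exists for *every* continuous belief that escapes Proposition 1.

## 7. Proofs

**Proof of Proposition 1.** Suppose that the probability measure $\mu$ vanishes on $\nu$-null events and that $T$ passes the truth with probability one. The set on which $\mu$ passes has $\mu$-probability one, so it is not $\nu$-null. It is disjoint from the revelation set of the generator that always announces $\mu$. Hence $T$ is not decisive. Finally, a finitely additive probability below a continuous belief is countably additive and vanishes on the null events of that belief. ∎

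**Proof of Proposition 2.** Given integers $m(i,k)$ for $i\ge1$ and $k\ge2$, pick $y^{ik}\in U(i,m(i,k))$ and put
$$P=\sum_{i\ge1,\,k\ge2}2^{1-k-i}\delta_{y^{ik}}.$$
This is a probability measure, and $t(i,k,P)>m(i,k)$. So for every $k\ge2$ the rejection set of $P$ lies in $\bigcup_iU(i,m(i,k))$.

For (a), take $m(i,k)=b_i$ and note that $U(i,b_i)=\{\tau_i>b_i\}$. For (b), use continuity to choose $m(i,k)$ with $\nu(U(i,m(i,k)))\le2^{-k-i}$. The rejection set then has belief at most $2^{-k}$ for all $k\ge2$. ∎

**Proof of Proposition 3.** We have $j(k+1,P)\ge j(k,P)$, so the midpoint of $c^k(P)$ and $c^{k+1}(P)$ belongs to $W_{j(k,P)}$. Omitting $P$ from the notation,
$$\int(F_{k+1}-F_k)^2dP=2\!\int\! F_k^2\,dP+2\!\int\! F_{k+1}^2\,dP-4\!\int\!\Big(\frac{F_k+F_{k+1}}2\Big)^2dP\le8\cdot16^{-k}.$$
Hence $P\{|F_{k+1}-F_k|>2^{-k}\}\le8\cdot4^{-k}$. Summing over $k\ge K$ gives the claim about $T_K$. The Borel–Cantelli lemma gives the claim about the convergence test.

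Given $\zeta$, put $\bar c^{\,k}=\int c^k(P)\,d\zeta(P)$. This weighting vanishes below $k$, and $\int F_k^P\,d\zeta=F_{\bar c^{\,k}}$. Since $0\le F_k^P\le1$, Fatou's lemma shows that (4.1) holds at every point where
$$\limsup_kF_{\bar c^{\,k}}=1\quad\text{and}\quad\liminf_kF_{\bar c^{\,k}}=0.\tag{7.1}$$
Every such point belongs to $R_\zeta$.

In the basic case each $F_{\bar c^{\,k}}$ is continuous. For all $J$ and $\delta>0$, the set $\bigcup_{k\ge J}\{F_{\bar c^{\,k}}>1-\delta\}$ is open. It is dense because it contains every path that ends in ones. The same holds with zeros and $\{F_{\bar c^{\,k}}<\delta\}$. So (7.1) holds outside a first category set. ∎

### 7.1. Construction of the belief

The scheme is Talagrand's, on binary outcomes and with an empty initial class of sets. Lemmas 1, 2, 4 and 5 adapt arguments from his paper; see also Perović and Veličković (2018). We prove them because we need this version. Lemmas 3 and 6 are the additional steps.

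For a history $x$, write $xB=\{xz:z\in B\}$ and $B_x=\{z:xz\in B\}$. An *interval* is a set of dates $(a,b]$ with $0\le a<b<\infty$. A *segment* is an interval or a set $(a,\infty)$.

Let $\psi$ be a submeasure on finite events. The *hole* of a finite event $X$ on $(a,b]$, after a history $x$ of length $a$, is
$$\{z:\ [x\,(z|(b-a))]\cap X=\emptyset\}.$$
We say that $X$ has a *$\psi$-gap* on $(a,b]$ if all these holes have $\psi$-value greater than 1. Finite events contained in $X$ inherit its gaps.

For $k\ge1$, put
$$D_k=2^{2k+16},\qquad\theta_k=2^{2^{-k}},$$
and define $\alpha_k>0$ by $(2D_k)^{\alpha_k}=\theta_k$. For $L\ge1$, put
$$w_k(L)=\max\{2^{-k},\,32L^{-\alpha_k}\}.$$
Choose an integer $N_k$ with $w_k(N_k)=2^{-k}$.

Fix $p\ge1$. We define submeasures $\varphi_k^p$ on finite events for $k=p+1,p,\dots,1$.

- A *piece of level* $k\le p$ is a triple $(X,k,\mathcal J)$. Here $\mathcal J$ is a nonempty finite family of disjoint intervals, and $X$ is a finite event with a $\varphi_{k+1}^p$-gap on each of them. Its *cost* is $w_k(|\mathcal J|)$. We often denote the piece by $X$.
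- The value $\varphi_k^p(B)$ is the smaller of 16 and the infimum of the total costs of finite covers of $B$ by pieces with levels between $k$ and $p$.

Thus $\varphi_{p+1}^p$ equals 16 on nonempty events, and $\varphi_k^p\le\varphi_{k+1}^p$. A piece of level $j$ with $L$ intervals and cost below 16 has $L^{\alpha_j}>2>\theta_j$. Therefore
$$L>2D_j.\tag{7.2}$$

Each $\varphi_k^p$ is invariant under relabelings, by downward induction on $k$. Indeed, a relabeling has the form $\gamma(xz)=\gamma(x)\gamma_x(z)$, where $\gamma_x$ is a relabeling. The hole of $\gamma X$ after $\gamma(x)$ is the image under $\gamma_x$ of the hole of $X$ after $x$.

**Traces.** Let $X$ be a piece of level $j$. Let $S$ be a segment that starts after date $a$ and contains at least one interval of $X$. Let $x$ be a history of length $a$. The *trace* of $X$ on $S$ after $x$ is
$$\{z:\ [x\,(z|(b-a))]\cap X\ne\emptyset\}\quad\text{if }S=(a,b],\qquad X_x\quad\text{if }S=(a,\infty).$$
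Equip it with the intervals of $X$ that lie in $S$, shifted back by $a$. Its hole after $y$ on a shifted interval contains the hole of $X$ after $xy$ on the original interval. So the trace is a piece of level $j$. If $S$ contains at least a fraction $1/(2D_j)$ of the intervals, the trace costs at most $\theta_j$ times as much as $X$.

**Lemma 1.** *Consider pieces of levels at least $k$, with total cost below 16, and a partition of the dates into at most $r\le D_k$ segments. Each piece can be assigned to a segment that contains at least a fraction $1/(2r)$ of its intervals. Its traces on that segment cost at most $\theta_k$ times as much as the piece.*

**Proof.** Of the $L$ intervals of a piece, at most $r-1$ fail to lie in one segment. By (7.2), $L>2r$. So some segment contains at least $(L-r+1)/r\ge L/(2r)$ of them. Finally, $D_j\ge D_k$ and $\theta_j\le\theta_k$ for $j\ge k$. ∎

A path $xz$ *clears* a segment that starts after $x$ if $z$ avoids the traces, after $x$, of the pieces assigned to that segment. Whether a path clears $(a,b]$ depends only on its first $b$ outcomes. A path that clears every segment avoids every assigned piece. We will build such paths one segment at a time.

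Put $\beta_1=8$ and $\beta_{k+1}=\theta_k\beta_k$. Then $8\le\beta_k<16$.

**Lemma 2.** *$\varphi_k^p(\Omega)\ge\beta_k$ for $1\le k\le p+1$.*

**Proof.** The case $k=p+1$ is immediate. Assume the claim for $k+1$. Take a finite family of pieces of levels at least $k$, with total cost below $\beta_k$. We find a path that avoids them all.

Let $X_1,\dots,X_t$ be the pieces of level $k$, and let $\mathcal F$ consist of the others. If $t=0$, the induction hypothesis applies. Otherwise $1\le t<2^{k+4}$. Put $r=2t+1$ and $q=64r$. Then $r\le D_k$ and $tq\le D_k$, so each $X_i$ has at least $tq$ intervals.

We can select $q$ intervals from each $X_i$ so that all selected intervals are disjoint. This is Roberts's selection lemma: take the first $q$ intervals of the piece whose $q$-th interval ends earliest, discard the first $q$ intervals of every other piece, and repeat with those other pieces.

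For $Y\in\mathcal F$, let $w(Y)$ be its cost and $f_Y(J)$ the fraction of its intervals that lie in $J$. Among the $q$ intervals selected from $X_i$, some $J_i$ satisfies
$$\sum_{Y\in\mathcal F}w(Y)f_Y(J_i)\le16/q.$$
The $J_i$ and the stretches before, between and after them form at most $r$ segments. Assign the members of $\mathcal F$ by Lemma 1.

The pieces assigned to $J_i$ cost at most $2r\cdot16/q=1/2$ in total, so their traces cost less than 1. The hole of $X_i$ on $J_i$ has $\varphi_{k+1}^p$-value above 1, so these traces do not cover it. After any history, we can therefore clear $J_i$ and avoid $X_i$ at the same time.

On any other segment, the traces cost less than $\theta_k\beta_k=\beta_{k+1}$. The induction hypothesis lets us clear it. ∎

The next lemma is the central estimate. Fix dates $0=n_0<n_1<\dots<n_M$, and call $(n_{i-1},n_i]$ the $i$-th *block*. For each $i\le M$ and each history $x$ of length $n_{i-1}$, fix a *target* $G^x\subseteq\Omega$ determined by the first $n_i-n_{i-1}$ outcomes. A path $xz$ *misses* block $i$ if $z\notin G^x$. Give the blocks weights $c_1,\dots,c_M\ge0$, with sum $C$.

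**Lemma 3.** *Let $1\le k\le p+1$, and suppose that $\varphi_k^p(G^x)\ge3$ for all targets. Let $Y$ be the set of paths whose missed blocks have total weight at most $2^{-k}C$. Then*
$$\varphi_k^p(Y)\ge a_k:=3\beta_k/16\ge3/2.$$

**Proof.** We use downward induction on $k$, for all choices of blocks, targets and weights at once. Note that $a_{k+1}=\theta_ka_k<3$. For $k=p+1$, the targets are nonempty, so some path misses no block. If $C=0$, then $Y=\Omega$ and Lemma 2 applies.

Let $k\le p$ and $C>0$. Take a finite family of pieces of levels at least $k$, with total cost below $a_k$. We find a path in $Y$ that avoids them.

Put $h=2^{-2k-3}C$. Divide the blocks into consecutive groups as follows. Start a group with the next unused block, and add further blocks as long as its weight stays at most $h$. Each group is then a single block or has weight at most $h$. Two adjacent groups have combined weight above $h$, so there are at most $2^{2k+4}+1$ groups. Together with $(n_M,\infty)$, they form at most $D_k$ segments.

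Assign the pieces by Lemma 1. On each segment the traces cost less than $a_{k+1}<3$. We clear the segments in order.

1. *A group with one block.* The traces do not cover the current target. We clear the segment without missing the block.
2. *A group with several blocks, to which a piece of level $k$ is assigned.* We clear it by Lemma 2, missing weight at most $h$. There are fewer than $3\cdot2^k$ pieces of level $k$. So these groups contribute at most $2^{-k-1}C$ in total.
3. *Any other group.* All traces have levels at least $k+1$, and all targets have $\varphi_{k+1}^p$-value at least 3. Apply the induction hypothesis to the shifted blocks of this group, with the targets that follow the history built so far. We clear the segment while missing at most a fraction $2^{-k-1}$ of its weight.
4. *The final segment.* We clear it by Lemma 2.

The total missed weight is at most $2^{-k-1}C+2^{-k-1}C=2^{-k}C$. ∎

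**Passing to the limit.** There are countably many finite events. Choose an infinite set $\Pi\subseteq\mathbb N$ along which $\varphi_k^p(B)$ converges, for every $k$ and every finite event $B$. Call the limit $\varphi_k(B)$, and put $\varphi=\varphi_1$. These submeasures are invariant under relabelings and satisfy $\varphi_k\le\varphi_{k+1}$ and $8\le\varphi_k(\Omega)\le16$.

A gap is defined by finitely many strict inequalities. So a $\varphi_{k+1}$-gap is a $\varphi_{k+1}^p$-gap for all large $p\in\Pi$. Consequently,
$$X\text{ has }\varphi_{k+1}\text{-gaps on }N_k\text{ disjoint intervals}\ \Longrightarrow\ \varphi(X)\le2^{-k}.\tag{7.3}$$

We also have, for every finite event $B$ and every $m\ge1$,
$$\tfrac14\varphi(B)\le\varphi(\sigma^{-m}B)\le\varphi(B).\tag{7.4}$$
It suffices to check this for $\varphi_1^p$. The right inequality holds because $\sigma^{-m}X$ is a piece of the same cost as $X$, with shifted intervals. The left inequality is trivial if $\varphi_1^p(\sigma^{-m}B)\ge4$. Otherwise take a cover of $\sigma^{-m}B$ with cost $w<4$, and assign its pieces to $(0,m]$ and $(m,\infty)$. By Lemma 2, some history $x$ clears the first segment. The traces after $x$ of the pieces assigned to the second segment then cover $B$, at cost at most $2w$.

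In particular, $\varphi(xB)\le\varphi(B)$ for every history $x$.

**Lemma 4.** *Let $U_1\subseteq U_2\subseteq\cdots$ be finite events with $\varphi_k(U_i)\le1$, and let $\eta>0$. There is a finite event $V$ with $\varphi_k(V)\le4$ and $\varphi_k(U_i\setminus V)\le\eta$ for all $i$.*

**Proof.** Choose increasing $p_i\in\Pi$ and covers $\mathcal F_i$ of $U_i$ by pieces for $p_i$, of levels at least $k$ and total cost below 2. For a piece $X$ with $L$ intervals, let $m(X)$ be the right end of its $\lceil L/2\rceil$-th interval. Let $X'$ be its trace on $(0,m(X)]$. Then $X\subseteq X'$, and $X'$ costs at most twice as much as $X$. Put
$$\mathcal G_i(m)=\{X':X\in\mathcal F_i,\ m(X)\le m\}.$$

Suppose that $l\le i$ and that $U_l$ is determined by date $m$. We claim that $\mathcal G_i(m)$ covers $U_l$. If not, some cylinder $[x]\subseteq U_l$ of length $m$ is disjoint from all its members. This cylinder is covered by the pieces $X\in\mathcal F_i$ with $m(X)>m$. Each of these has at least a quarter of its intervals in $(m,\infty)$. Their traces $X_x$ cover $\Omega$ at cost below 4, contrary to Lemma 2.

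Each member of $\mathcal G_i(m)$ is determined by date $m$ and has its intervals in $(0,m]$. By (7.2), its level $j$ satisfies $2D_j<m$. So, for fixed $m$, the family $\mathcal G_i(m)$ takes finitely many values. Pass to a subsequence of $i$ along which it is eventually constant for every $m$, with value $\mathcal G(m)$.

The families $\mathcal G(m)$ increase, and their union has total cost at most 4. Each member is a piece for infinitely many $p\in\Pi$, so its $\varphi_k$-value is at most its cost. Each $U_l$ is covered by some $\mathcal G(m)$. Choose $m$ so that the members outside $\mathcal G(m)$ cost at most $\eta$ in total, and let $V$ be the union of $\mathcal G(m)$. ∎

**Lemma 5.** *The submeasure $\varphi$ is exhaustive: $\varphi(B_i)\to0$ for every sequence of disjoint finite events $B_i$.*

**Proof.** Fix $k$, $\eta>0$ and $m\ge0$. For each history $x$ of length $m$, put $U_i^x=(B_1\cup\dots\cup B_i)_x$.

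If $\varphi_{k+1}(U_i^x)>1$ for some $i$, let $H^x$ be such a set $U_i^x$. Otherwise apply Lemma 4 at level $k+1$ with tolerance $2^{-m}\eta$, and let $H^x=\Omega\setminus V$. In the second case $\varphi_{k+1}(H^x)\ge8-4$. In both cases,
$$\varphi_{k+1}(H^x)>1\quad\text{and}\quad\limsup_i\varphi\big((B_i)_x\cap H^x\big)\le2^{-m}\eta.$$

Let $X=\Omega\setminus\bigcup_xxH^x$, and choose $n>m$ so that $X$ is determined by date $n$. Then $X$ has a $\varphi_{k+1}$-gap on $(m,n]$, and $\limsup_i\varphi(B_i\setminus X)\le\eta$.

Repeat this on $N_k$ successive intervals and intersect the resulting events. By (7.3),
$$\limsup_i\varphi(B_i)\le2^{-k}+N_k\eta.$$
Let $\eta\to0$, and then $k\to\infty$. ∎

**Extension to all events.** By invariance, $\varphi$ is positive on every cylinder. We use two standard facts.

First, the metric completion of a Boolean algebra under a strictly positive exhaustive submeasure is a complete Boolean algebra, on which the submeasure extends to a continuous one (Talagrand (2008), Section 7; Fremlin (2002), Section 393). Second, the Borel sets of $\Omega$ form the free $\sigma$-complete Boolean algebra on the coordinate events (Sikorski (1969)). So the inclusion of the finite events in the completion extends to a $\sigma$-homomorphism on the Borel sets. Composing, we extend $\varphi$ to a continuous submeasure on all events, still denoted by $\varphi$.

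For any continuous submeasure $\rho$ on $\Omega$ and any event $B$, there are finite events $B'$ with $\rho(B\triangle B')$ arbitrarily small. This follows from the monotone class theorem. Apply it to $\rho(B)=\varphi(B)+\varphi(\gamma B)$ and to $\rho(B)=\varphi(B)+\varphi(\sigma^{-m}B)$. It shows that invariance under relabelings and (7.4) hold for all events.

For a history $x$ of length $m$, the set $\sigma^{-m}(B_x)$ is a union of $2^m$ relabeled copies of $xB_x\subseteq B$. Hence
$$\varphi(B_x)\le2^{m+2}\varphi(B).\tag{7.5}$$

Define
$$\nu(B)=\lim_{m\to\infty}\varphi(\sigma^{-m}B)\big/\varphi(\Omega).$$
By (7.4), the sequence is nonincreasing and $\frac14\varphi\le\varphi(\Omega)\,\nu\le\varphi$. So $\nu$ is a continuous belief with the same null events as $\varphi$. It is stationary by construction. It is symmetric because $\sigma^{-m}(\gamma B)$ is a relabeled copy of $\sigma^{-m}B$.

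### 7.2. Failure of the law of large numbers

**Lemma 6.** *Let $0=n_0<n_1<\cdots$. For each $i$, let $C_i$ be an event determined by date $n_i$, with $\varphi((C_i)_x)>3$ for every history $x$ of length $n_{i-1}$. Let $c^1,c^2,\dots$ be weightings with $c_i^j=0$ for $i<j$. Then*
$$\limsup_j\sum_ic_i^j\mathbf 1_{C_i}=1\qquad\nu\text{-almost surely.}$$

**Proof.** Fix $\delta>0$ and $J\ge1$. It suffices to show that
$$B=\Big\{s:\ \sum_ic_i^j\mathbf 1_{C_i}(s)<1-2\delta\text{ for all }j\ge J\Big\}$$
is null. Take any $k$ with $2^{-k}\le\delta$. Choose $N_k$ pairs of integers
$$J\le j_1\le l_1<j_2\le l_2<\cdots$$
such that $c^{j_u}$ puts weight at least $1-\delta$ on $\{j_u,\dots,l_u\}$. Then $B\subseteq\bigcap_uX_u$, where
$$X_u=\Big\{s:\ \sum_{i=j_u}^{l_u}c_i^{j_u}\mathbf 1_{C_i}(s)<1-2\delta\Big\}.$$

Fix $u$ and a history $x$ of length $n_{j_u-1}$. Consider the blocks $j_u,\dots,l_u$, shifted to begin after $x$. Give them the weights $c_i^{j_u}$ and the targets $(C_i)_{xy}$, where $xy$ has length $n_{i-1}$. These finitely many targets have $\varphi_{k+1}^p$-value at least 3 for all large $p\in\Pi$.

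By Lemma 3, the continuations $z$ that miss weight at most $\delta$ form a set of $\varphi_{k+1}$-value at least $3/2$. Each of them has $xz\notin X_u$. Since $X_u$ is determined by date $n_{l_u}$, it has a $\varphi_{k+1}$-gap on $(n_{j_u-1},n_{l_u}]$.

These $N_k$ intervals are disjoint, so (7.3) gives $\varphi(B)\le2^{-k}$. Let $k\to\infty$. ∎

**Proof of Proposition 4.** We have already shown that $\nu$ is a continuous, symmetric and stationary belief. Invariance and $\varphi(\Omega)\ge8$ give $\varphi([0])=\varphi([1])\ge4$.

Given $\zeta$, apply Lemma 6 to the weightings $\bar c^{\,k}$, with $n_i=i$. Take first $C_i=\{s:s_i=1\}$ and then $C_i=\{s:s_i=0\}$. This proves (7.1), and hence (4.1), $\nu$-almost surely. Proposition 3 shows that the test passes the truth with probability one. ∎

**Proof of Corollary 1.** Let $u_n(s)$ be the $\zeta$-probability of not being rejected by date $n$ on $s$. It decreases in $n$, and it tends to zero on the revelation set of the convergence test. So the events $\{u_n>\eta\}$ decrease to a null event. Apply continuity. ∎

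**Proof of Corollary 2.** Choose $b_i$ with $\nu\{\psi_i>b_i\}\le2^{-i-1}$. The paths that satisfy all the bounds form an event of belief at least $1/2$. It cannot lie in the null event $\Omega\setminus R_\zeta$. ∎

**Proof of Corollary 3.** Put $\nu'(B)=\sum_x\mu([x])\,\nu(B_x)$, summing over histories of length $m$. This is a continuous belief that agrees with $\mu$ on events determined by date $m$. By (7.5), every $\nu$-null event is $\nu'$-null. ∎

**Proof of Proposition 5.** Clearly (iii) implies (ii). If $\nu_g(\{z\})>0$, the point mass at $z$ vanishes on all $\nu_g$-null events. So (ii) implies (i), by Proposition 1.

Assume (i), and identify $Z$ with a Borel subset of $[0,1]$.

*Step 1: For every $m$ there is an event $E$ such that $(g^{-1}E)_x$ and its complement both have $\varphi$-value at least 4, for every history $x$ of length $m$.*

We use the consensus-halving argument; see Simmons and Su (2003). For each such $x$, define $\rho_x(E)=\varphi((g^{-1}E)_x)$. This is a continuous submeasure on $[0,1]$ with $\rho_x([0,1])\ge8$. By (i) and (7.5), it vanishes on points. By continuity and compactness, the $\rho_x$-value of a subinterval tends to zero uniformly with its length.

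Let $r=2^m$. For $t\in\mathbb R^{r+1}$ with $\|t\|_1=1$, cut $[0,1]$ into consecutive subintervals of lengths $|t_0|,\dots,|t_r|$. Let $E(t)$ be the union of those with $t_j>0$. The set $E(t)\triangle E(t')$ lies within distance $\|t-t'\|_1$ of the endpoints of these subintervals. Hence $t\mapsto\rho_x(E(t))$ is continuous.

The map
$$t\mapsto\big(\rho_x(E(t))-\rho_x(E(-t))\big)_x\in\mathbb R^r$$
is continuous and odd on an $r$-dimensional sphere. By the Borsuk–Ulam theorem it has a zero $t$. Up to finitely many points, $E(-t)$ is the complement of $E(t)$. So $E(t)$ and its complement have equal $\rho_x$-values for every $x$. By subadditivity, these values are at least 4.

*Step 2: Choosing the events.* Put $n_0=0$. Given $n_{i-1}$, take $E_i$ from Step 1 with $m=n_{i-1}$. For each history $x$ of that length, choose a finite event $V^x$ with
$$\varphi\big(V^x\triangle(g^{-1}E_i)_x\big)<2^{-i-n_{i-1}}.$$
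Put $C_i=\bigcup_xxV^x$, and choose $n_i>n_{i-1}$ so that $C_i$ is determined by date $n_i$.

Both the sequence $(C_i)$ and the sequence of complements satisfy the hypothesis of Lemma 6. Moreover, $\varphi(C_i\triangle g^{-1}E_i)\le2^{-i}$. By countable subadditivity, $\nu$-almost every $s$ has $\mathbf 1_{C_i}(s)=\mathbf 1_{E_i}(g(s))$ for all large $i$.

*Step 3: Decisiveness.* Use the convergence test for $E_1,E_2,\dots$. It passes the truth with probability one, by Proposition 3. Given $\zeta$, the weighting $\bar c^{\,k}$ vanishes below $k$. So, for $\nu$-almost every $s$,
$$F_{\bar c^{\,k}}(g(s))=\sum_i\bar c_i^{\,k}\,\mathbf 1_{C_i}(s)\quad\text{for all large }k.$$
Lemma 6, applied to the $C_i$ and to their complements, gives (7.1) at $g(s)$ for $\nu$-almost every $s$. Hence $\nu_g(Z\setminus R_\zeta)=0$. ∎
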